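# Bootstrap Confidence Bands of Optimal Width in Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper a uniform confidence band is constructed for a quantile curve in a known Hölder ball, of arbitrary smoothness and dimension. The method resamples residual signs. Its coverage is at least nominal for every sample size, with no condition on the errors beyond the quantile restriction. Under regularity conditions on the design and on the error distribution at the quantile, the band is also locally minimax to polynomial accuracy. Up to a polynomially small change of width and level, it is as narrow as the best band of the same shape for known asymmetric Laplace errors and a shrinking neighbourhood of the true curve. The construction is not computationally practical. For Lipschitz curves the optimal width is evaluated to the order at which the confidence level matters. It involves the factor $(2/\pi)\cos(\pi l'/2L)$ in one dimension and, in the worst case, the sphere packing density in higher dimensions. Categorical regressors are handled by a partial linear model.

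*Keywords:* Bootstrap, Quantile Regression, Confidence Bands, Local Minimaxity, Sign Tests, Partial Linear Model

*JEL classification:* C12; C14; C21

## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) describes how a whole distribution moves with a covariate. When the curve is estimated nonparametrically, a uniform confidence band tells us which of its features are real. Two things are asked of such a band: it should cover the curve as often as it claims, and it should be as narrow as the data allow.

Most earlier work concerns coverage. Härdle and Song (2010) calibrate a band by a Gumbel limit, and such limits are approached only logarithmically (Hall, 1991). Härdle, Ritov and Song (2009) therefore propose a bootstrap, which in their simulations raises both the coverage and the area of the band. Chernozhukov, Chetverikov and Kato (2014) obtain polynomially small coverage errors for densities. Residual signs give finite sample validity in parametric models (Chernozhukov, Hansen and Jansson, 2009) and for monotone curves (Dümbgen and Johns, 2004).

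The theory of width is much coarser. For mean regression, Korostelev (1993), Donoho (1994a) and Bertin (2004) found the leading constant of the minimax sup-norm error. Gaïffas (2007) gave a design-adaptive band attaining it, and Dümbgen (2003) obtained sharp leading constants under shape restrictions. These constants are the same for a 50% band and a 99.9% band, because the level changes the width only by a factor $1+O(1/\log n)$. They cannot tell whether a gain in coverage was worth its price. For a single linear functional this question is well understood (Donoho, 1994b; Armstrong and Kolesár, 2018). We know of no published answer for bands.

This paper brings polynomial accuracy to the question of optimality. For a known Hölder ball we construct a band that is valid for every $n$ under the quantile restriction alone. Under the regularity condition (A2) below, it has the locally minimax width, up to an error $n^{-\eta}$ in the level and $n^{-\eta}$ times the minimax rate in the width. This is finer than any expansion in powers of $1/\log n$. The benchmark knows the design and the error law, which is taken to be asymmetric Laplace. The result includes rough curves, for which a global reduction to white noise is not available (cf. Brown and Zhang, 1998).

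Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. with $X_i\in[0,1]^d$, and let $l$ be the $p$-quantile curve, $0<p<1$. Bands are formed over a closed cube $J\subset(0,1)^d$. For $s>0$ and $k=\lceil s\rceil-1$ put
$$[g]_s=\sup_{x\ne y}\frac{|D^kg(x)-D^kg(y)|}{|x-y|^{s-k}},\qquad \Sigma=\{g:[0,1]^d\to\mathbb R:\ [g]_s\le L\},$$
with Euclidean norms. Both $s$ and $L$ are known; some such knowledge is unavoidable (Low, 1997). We write $\|\cdot\|$ for the sup-norm, $\bar\Phi$ for the standard normal upper tail, and
$$h=(\log n/n)^{1/(2s+d)},\qquad \delta_n=h^s,\qquad \psi(t)=p-\mathbf 1\{t\le0\}.$$

The article is arranged as follows. Section 2 presents the band and its optimality. Section 3 evaluates the optimal width for Lipschitz curves. Section 4 treats partial linear models (PLMs). All proofs are in Section 5.

## 2 Bootstrap confidence bands in the nonparametric case

Suppose $Y_i=l(X_i)+\varepsilon_i$, where $\varepsilon_i$ has conditional cdf $F(\cdot|X_i)$. We assume:

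(A1). $l\in\Sigma$ and $F(0|x)=p$ for all $x$.

For statements about width we also need:

(A2). The design density $f_X$ and a function $f_0$ are positive and Lipschitz on $[0,1]^d$, and
$$\sup_{x,\,t\neq0}|F(t|x)-p-f_0(x)t|/t^2<\infty .$$

The local information is $I=f_Xf_0^2/\{p(1-p)\}$. The *Laplace model* has the same $f_X$ and the known error density
$$f_0(x)\exp[-f_0(x)\,t\psi(t)/\{p(1-p)\}].$$
It satisfies (A2) with the same $f_0$.

We fix the shape of the band as $\omega=I^{-\theta}$, $\theta\ge0$. The choice $\theta=0$ gives constant width, and $\theta=1/2$ gives the shape used by Härdle, Ritov and Song (2009). Let $t_n(\alpha,r)$ be the infimum of those $t$ for which some, possibly randomised, estimator $\hat l$ satisfies, in the Laplace model,
$$\mathrm P_g\{|\hat l-g|\le t\omega\text{ on }J\}\ge1-\alpha\quad\text{for all }g\in\Sigma\text{ with }\|g-l\|\le r.\tag{1}$$
This estimator may use $f_X$, $f_0$ and the centre $l$.

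The number $t_n$ is a lower bound for bands with random width as well. Suppose that, at all these curves, a band has coverage at least $1-\alpha$ and has half-width at most $t\omega$ with probability at least $1-\alpha'$. Then its midline shows that $t\ge t_n(\alpha+\alpha',r)$.

**THEOREM 2.1** *Let $s>0$, $d\ge1$ and $0<\alpha<1$. The randomised band $[\underline l,\overline l]$ defined below does not use $f_X$ or $F$, and has the following properties.*

*(i) Under (A1), for every $n\geq 2$,*
$$\mathrm P\{\underline l\le l\le\overline l\text{ on }J\}\ge1-\alpha .$$

*(ii) There is $\eta=\eta(s,d)>0$ such that, under (A1) and (A2), with probability $1-O(n^{-1/2})$,*
$$\tfrac12\{\overline l(x)-\underline l(x)\}\le t_n(\alpha-n^{-\eta},n^{-\eta})\,\omega(x)+n^{-\eta}\delta_n\qquad\text{for all }x\in J.\tag{2}$$
*This holds uniformly over $l\in\Sigma$ with $\|l\|$ bounded. If $l$ is fixed and $[l]_s<L$, the first term on the right is of exact order $\delta_n$.*

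Optimality here refers to the worst case over a shrinking neighbourhood, for a given shape. It is not a statement about the expected area at one curve. We have not tried to make $\eta$ large.

For a cube $Q$, let $x_Q$ be its centre, $N_Q$ the number of design points in it, and $\bar g_Q$ the Lebesgue average of $g$ over it. Let $\bar\psi_Q(g)$ be the mean of $\psi\{Y_i-g(X_i)\}$ over $X_i\in Q$, or zero if $N_Q=0$. Divide $[0,1]^d$ into $M_0=\lceil1/h\rceil^d$ equal cubes and define the *screening set*
$$\mathcal C_0=\{g\in\Sigma:\ 2N_Q\bar\psi_Q(g)^2\le\log(2M_0n/\alpha)\text{ for all these }Q\}.$$
Under (A1), Hoeffding's inequality gives $\mathrm P(l\notin\mathcal C_0)\le\alpha/n$.

The procedure uses $T=\lceil n^\gamma\rceil$, $e_n=n^{-c_0/2}$ and exponents $A,B,B'$. The positive numbers $\gamma,c_0,A,B,B'$ depend only on $s,d$ and are fixed in Section 5. Divide $[0,1]^d$ into equal *tiles* of side $\asymp hT^B$, and the tiles into equal *cells* of side $\asymp hT^{-A}$. A *core* $D$ is a cube that meets $J$ and consists of one tile or of $(T-2)^d$ tiles. Adding one layer of tiles to $D$ gives $D^+$. The steps are:

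1) *Pilot.* From the first $\lceil n/T\rceil$ observations choose a member $\tilde l$ of their screening set (zero if it is empty). On cubes of side $\asymp h^{1/2}$, let $\hat f_X$ be their histogram. Let $\hat f_0$ be the fraction of their residuals in $(0,\delta_n^{1/2}]$, divided by $\delta_n^{1/2}$. Truncate both below at $1/n$, and form $\hat I$ and $\hat\omega$. Put
$$\mathcal N=\{g\in\Sigma:\|g-\tilde l\|\le T\delta_n\}.$$
From now on $\mathcal C_0$, $N_Q$ and $\bar\psi_Q$ refer to the other $n_1$ observations.

2) *Local decision problems.* For each core take a minimal $\delta_nT^{-B'}$-net $\mathcal N_D\subset\mathcal N$ in the sup-norm on $D^+$. Let $g_D$ denote a nearest net point to $g$. Call a subset of $\mathcal N_D$ *$t$-feasible* if any two of its members differ by at most $2t\hat\omega$ on $D\cap J$.

   Consider observing independent $N\{\mu_Q(g),1\}$ variables for the cells $Q\subset D^+$, where
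$$\mu_Q(g)=\{n_1|Q|\hat I(x_Q)\}^{1/2}\bar g_Q,\qquad g\in\mathcal N_D,$$
and reporting a $t$-feasible set. Let $R_D(t)$ be the minimax probability that the set misses $g$. Parameters and actions are finite, so a randomised minimax rule and a least favourable prior with Bayes risk $R_D(t)$ exist (Ferguson, 1967, Ch. 2).

3) *Width.* For $i=1,\dots,T$, group the tiles into cubes of $T^d$ tiles, shifted by $i$ tiles along the diagonal. Removing their outer layers gives large cores $\mathcal L_i$. The tiles of the outer layers give small cores $\mathcal S_i$. Let $\hat t$ be the smallest $t\ge0$ such that, for some $i$,
$$\prod_{D\in\mathcal L_i}\{1-R_D(t)\}-\sum_{D\in\mathcal S_i}R_D(t)\ge1-\alpha+T^{-1/2}.\tag{3}$$
Fix such an $i$. For $D\in\mathcal L_i\cup\mathcal S_i$, let $\mathcal A_D(v)$ be the set reported at data $v$ by the minimax rule for $\hat t$. Each $D$ has its own random seed.

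4) *Test.* For a candidate $g\in\mathcal N$ form the vector $y(g)$ with entries
$$y_Q(g)=\{n_1|Q|\hat I(x_Q)\}^{1/2}\{\bar g_Q+\bar\psi_Q(g)/\hat f_0(x_Q)\},\qquad Q\subset D^+ .$$
For each $D$ independently, draw a uniformly shifted cubic lattice of spacing $\varrho=e_n^{1/2}$ in the space of these vectors. The candidate *passes* if, for every $D$, $g_D\in\mathcal A_D(v)$ at all lattice points with $|v-y(g)|_\infty\le\varrho/2+e_n$.

5) *Bootstrap.* Replace $\psi\{Y_i-g(X_i)\}$ by i.i.d. signs $\psi_i^*$, equal to $p-1$ with probability $p$ and to $p$ otherwise. Let $\pi^*(g)$ be the probability, over these signs, the lattices and the seeds, that $g$ does not pass.

6) *Band.* Remove from $\mathcal C_0$ every $g\in\mathcal N$ that does not pass and has $\pi^*(g)\le\alpha-\alpha/n$. Let $\underline l$ and $\overline l$ be the envelopes of the remaining set $\mathcal C$.

If $n$ is too small for these steps to be defined, take $\mathcal C$ to be the screening set of the whole sample. An empty band has width zero.

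Inverting pivotal sign tests follows the work cited above, and screening is in the spirit of Berger and Boos (1994). The shifts in step 3 are the device of Hochbaum and Maass (1985), and the random lattice is a form of dithering. The main new point is that the global minimax problem separates into the local ones at a polynomially small cost. These local problems are very large, so the theorem describes what is attainable and does not supply a practical algorithm.

## 3 The optimal width in the Lipschitz case

Let $s=1$ and $\theta=1/(d+2)$, which makes the signal to noise ratio constant along the band. Let $V_d$ be the volume of the unit ball and $\Delta_d$ the maximal density of sphere packings in $\mathbb R^d$. Put
$$\phi(x)=(1-|x|)_+,\qquad z_n(t)=\|\phi\|_2\,(nt^{d+2}/L^d)^{1/2}.$$

**THEOREM 3.1** *Assume (A1) and (A2), with $s=1$, $\theta=1/(d+2)$ and $l$ fixed. Consider two cases.*

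*(a) $d=1$, and $|l'|<L$ on a subset of $J$ of positive measure. Put $\kappa(x)=\frac2\pi\cos\{\pi l'(x)/(2L)\}$.*

*(b) $d\ge2$, and $l$ is constant. Put $\kappa(x)=\Delta_d/V_d$.*

*Let $t_n^\circ$ solve*
$$(L/t)^d\,\bar\Phi\{z_n(t)\}\int_J\kappa(x)I(x)^{d/(d+2)}dx=-\log(1-\alpha).\tag{4}$$
*Then, for every $\alpha_n\to\alpha\in(0,1)$,*
$$t_n(\alpha_n,n^{-\eta})=t_n^\circ\{1+o(1/\log n)\}.$$
*The same holds for the global minimax width $t_n(\alpha_n,\infty)$, with $\kappa=2/\pi$ for $d=1$ and $\kappa=\Delta_d/V_d$ for $d\ge2$.*

By (2), the band of Section 2 attains these widths. In one dimension it narrows automatically, at order $1/\log n$, when the curve is steep. For $d=2$ we have $\kappa=1/\sqrt{12}$, and for $d=8$ we have $\kappa=1/16$ (Viazovska, 2017).

The least favourable curves for $d=1$ are not sums of independent bumps. They are zigzag paths whose upward steps repel each other, as in the ground state of the spin chain of Lieb, Schultz and Mattis (1961). The estimator that matches them is a kernel smoother. In units of the bandwidth, its kernel is $\phi+\|\phi\|_2^2z_n^{-2}\Gamma$, where $\Gamma$ is a slightly smoothed version of the signed measure $\Gamma_0$ given by
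$$(\Gamma_0*g)(x)=\frac12\sum_{i=1}^{N-2}\Big(1-\frac{i+1}N\Big)a_i\{g(x+i+1)-g(x+i)-g(x-i)+g(x-i-1)\}.\tag{5}$$
Here $a_i=\log[\sin\{\pi(i+1)/N\}/\sin(\pi i/N)]$ and $N$ is large.

The correction is needed. In white noise with constant $I$, apply Korostelev's kernel $\phi$, with bandwidth $t\omega/L$, to the zigzag whose legs have this length. The standardised errors towards the inside of successive corners are negatively correlated or independent. By Slepian's inequality, the coverage at the globally optimal width is therefore at most $(1-\alpha)^{\pi/2}+o(1)$. This is 92.3% when 95% is attainable.

## 4 Bootstrap confidence bands in PLMs

Consider
$$Y=U^\top\beta+l(X)+\varepsilon,\qquad \mathrm P(\varepsilon\le0\,|\,U,X)=p,$$
where $U$ is a vector of dummies for finitely many categories, and $U=0$ is the reference category. Candidates are now pairs $(b,g)$, with residuals $Y_i-U_i^\top b-g(X_i)$.

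We screen $u^\top b+g$ within each category $u$. We also screen the contrasts
$$H_u(b,g)=\sum_Q|Q|\{\bar\psi_{Q,u}(b,g)-\bar\psi_{Q,0}(b,g)\},$$
where $Q$ runs over the screening cubes and $\bar\psi_{Q,u}$ is the mean sign in cube $Q$ and category $u$. All thresholds are Hoeffding bounds given the regressors, with $\alpha/n$ divided equally between the tests. The pilots $\tilde l$ and $\hat f_0$ use the reference category. The other steps are unchanged.

**PROPOSITION 4.1** *If $l\in\Sigma$, the envelope of $u^\top b+g(x)$ over the retained pairs covers $u^\top\beta+l(x)$, for all categories $u$ and all $x\in J$, with probability at least $1-\alpha$. Suppose also that (A2) holds, that $\varepsilon$ is independent of $U$ given $X$, and that each $\mathrm P(U=u|X=x)$ is positive and Lipschitz. Then its half-width satisfies (2) with probability $1-O(n^{-1/2})$, where $t_n$ is the benchmark for known $\beta$.*

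## 5 Appendix

Throughout, $n$ is large. Constants $C,c$ may depend on $\alpha$, on the model and on a bound for $\|l\|$, while exponents depend only on $s,d$. We take
$$B=1/s+2/(s-k),\qquad B'=(B+1)d+3.$$
The cubes $D^+$ then have volume at most $T^{C_1}h^d$, for some $C_1$. By the entropy bound for Hölder balls (Kolmogorov and Tikhomirov, 1959), we may also assume $\log|\mathcal N_D|\le T^{C_1}$. Lemma 5.1 fixes $c_0$ and Lemma 5.2 fixes $A$. Finally, $\gamma$ is so small that each fixed power of $T$ occurring below is at most $n^{c_0/8}$.

We use two elementary facts. First, if $[u]_s\le3L$ and $\|u\|\le\lambda^s\le1$, Taylor's formula gives
$$\|D^ju\|\le C\lambda^{s-j}\quad(j\le k),\qquad |u(x)-u(y)|\le C\lambda^s(|x-y|/\lambda)^{s\wedge1}.\tag{6}$$
Second, for $R_j\in[0,1]$ and $|a|\le1/2$,
$$\Big|\prod_j\{1-(1+a)R_j\}_+-\prod_j(1-R_j)\Big|\le2|a|.\tag{7}$$
Indeed, while the first product is positive, $-(1+a)$ times its derivative in $a$ is the probability of exactly one success in independent trials.

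**LEMMA 5.1** *Assume (A1) and (A2), and use all $n$ observations. There is $c_0>0$ such that the following hold with probability $1-O(1/n)$, uniformly in $l\in\Sigma$, for any given partition into equal cubes $Q$ of side between $hn^{-c_0}$ and $h$.*

*(a) $l\in\mathcal C_0$, and $\|g-l\|\le C\delta_n$ for all $g\in\mathcal C_0$.*

*(b) $N_Q=n|Q|f_X(x_Q)\{1+O(n^{-c_0})\}$. Uniformly in $Q$ and in $g\in\Sigma$ with $\|g-l\|\le C\delta_n$,*
$$\bar\psi_Q(g)-\bar\psi_Q(l)=-f_0(x_Q)(\bar g_Q-\bar l_Q)+O(\delta_nn^{-c_0}).$$

*Moreover:*

*(c) Given a design with these counts, there are i.i.d. standard normal $\xi_Q$ such that, except with probability $n^{-4}$,*
$$[n|Q|f_X(x_Q)/\{p(1-p)\}]^{1/2}\bar\psi_Q(l)=\xi_Q+O(n^{-c_0}\log n)\quad\text{for all }Q.$$

**Proof.** (a) The screening cubes contain $\asymp nh^d$ points, so their thresholds for $|\bar\psi_Q|$ are $O(\delta_n)$. By (A2) and Hoeffding's inequality, for large $C$ the curves $l\pm C\delta_n$ violate every threshold, in opposite directions. Since $\psi$ is monotone and $g-l$ is continuous, each screening cube contains a point where $|g-l|\le C\delta_n$.

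Take a cube made of $K^d$ screening cubes, and the Taylor polynomial $P$ of $g-l$ at one of its points. Then $|P|\le C_K\delta_n$ at one point of each small cube. Markov's inequality for polynomials gives $\sup|P|\le C_K\delta_n+CK^{-1}\sup|P|$. A large fixed $K$ proves (a).

(b) Split the cubes into subcubes $Q'$ of side $\asymp hn^{-c_0/(s\wedge1)}$. By (6), $g-l$ varies by $O(\delta_nn^{-c_0})$ on each. By monotonicity it suffices to treat constant shifts $|t|\le C\delta_n$ on a grid of mesh $\delta_nn^{-c_0}$. The sum
$$\sum_{X_i\in Q'}(\mathbf 1\{\varepsilon_i\le t\}-\mathbf 1\{\varepsilon_i\le0\})$$
has mean $nt\int_{Q'}f_Xf_0+O(n|Q'|t^2)$ and variance $O(n|Q'|\delta_n)$. For small $c_0$ we have $n|Q'|\delta_n\ge n^{3c_0}$ and $h,\delta_n\le n^{-c_0}$. Bernstein's inequality and a union bound prove the expansion. The counts are treated in the same way.

(c) Apply the binomial quantile coupling in each cube. It matches a centred binomial sum of $N$ terms to $\{Np(1-p)\}^{1/2}\xi$ with error $O(1+\xi^2)$ for $|\xi|\le c\sqrt N$ (Komlós, Major and Tusnády, 1975). Here $N_Q\ge n^{3c_0}$. $\square$

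We extend the variables $|Q|^{1/2}\xi_Q$, for the partition into cells, to a white noise $W$.

**LEMMA 5.2** *In the Laplace model let the curve be $g_0+\sum_Eu_E$, where $g_0$ is fixed. The index $E$ runs over at most $n$ nonoverlapping cubes of volume at most $T^{C_1}h^d$. The $u_E$ are drawn independently from finite families $\mathcal U_E$, with $\log|\mathcal U_E|\le T^{C_1}$. Each $u\in\mathcal U_E$ vanishes outside $E$ and has $\|u\|\le T\delta_n$ and $[u]_s\le3L$. Let $v_u$ vanish outside $E$ and satisfy*
$$\|v_u-\sqrt{nI}\,u\|_2\le T^{-C_1-4}.\tag{8}$$
*For each $E$ fix a class of permitted subsets of $\mathcal U_E$. Let $R_E$ be the Bayes probability of missing $u_E$ with a permitted subset, based on $v_{u_E}dx+dW$. Then, in the Laplace model, no choice of permitted subsets contains all $u_E$ with Bayes probability above*
$$\prod_E(1-R_E)+C/T.$$

**Proof.** Let $u$ be the difference between a member of $\mathcal U_E$ and the true $u_E$. Put $q=f_0/\{p(1-p)\}$. By Knight's (1998) identity the log likelihood ratio is
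$$\sum_iq(X_i)u(X_i)\psi(\varepsilon_i)-\sum_iq(X_i)\int_0^{u(X_i)}(\mathbf 1\{\varepsilon_i\le t\}-\mathbf 1\{\varepsilon_i\le0\})\,dt.$$
The second sum has mean $\frac n2\int Iu^2+O(n|E|\|u\|^3)$, variance $O(n|E|\|u\|^3)$ and summands $O(\|u\|)$. Moreover $n|E|\|u\|^3\le T^{C_1+4}\delta_n$.

In the first sum replace $q(X_i)u(X_i)$ by $q(x_Q)\bar u_Q$, where $Q$ is the cell of $X_i$. By (6), the error has standard deviation at most $CT^{C_1/2+2-A(s\wedge1)}$. Choose $A$ so that this is $o(T^{-C_1-4})$.

There are at most $n\exp(2T^{C_1})$ differences $u$ in all. Bernstein's inequality therefore makes both errors $O(1/T)$ simultaneously, with probability $1-O(1/n)$. By Lemma 5.1(c), the first sum is then
$$\sum_Q\{n|Q|I(x_Q)\}^{1/2}\bar u_Q\xi_Q+O(1/T).$$
By (8), Gaussian tail bounds and the same union bound, the whole log likelihood ratio equals $\int v\,dW-\|v\|_2^2/2+O(1/T)$. Here $v$ is the corresponding difference of the functions $v_u$. This is the log likelihood ratio of the Gaussian model.

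Both posteriors are products over $E$, and on this event their factors agree up to $1+O(1/T)$. Let $\hat R_E$ be the smallest Gaussian posterior probability of a miss. The Laplace posterior probability of no miss is at most $\prod_E\{1-(1-C/T)\hat R_E\}$. The $\hat R_E$ are independent with means $R_E$. Take expectations and use (7). $\square$

**Proof of Theorem 2.1.** (i) Given the pilot sample and the design, the variables $\psi\{Y_i-l(X_i)\}$ have exactly the law of the $\psi_i^*$. If $l\in\mathcal N$, then $\pi^*(l)$ is the conditional probability that $l$ does not pass. So step 6 removes $l$ with probability at most $\alpha-\alpha/n$. Screening adds at most $\alpha/n$.

(ii) *Step 1: the pilot.* Lemma 5.1(a) gives $\|\tilde l-l\|\le CT^{1/2}\delta_n$. The residuals thus differ from the errors by much less than $\delta_n^{1/2}$. Bracketing the counts in $\hat f_0$ by counts of errors, and using Bernstein's inequality, gives
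$$\|\hat f_0-f_0\|+\|\hat f_X-f_X\|=O(n^{-c_0}),$$
after decreasing $c_0$ if necessary. These events have probability $1-O(n^{-1/2})$, and we condition on a pilot sample in them.

Lemma 5.1(a) also shows that $t_n(\alpha/2,\infty)\le C\delta_n$, since any member of $\mathcal C_0$ is an estimator.

*Step 2: patching.* Take any family of cores whose cubes $D^+$ do not overlap. Let $\Lambda$ be the side of a tile. Choose smooth $0\le\chi_D\le1$, equal to one on $D$ and supported inside $D^+$, with $\|D^j\chi_D\|\le C\Lambda^{-j}$. For arbitrary $g^D\in\mathcal N$ put
$$G=\tilde l+\sum_D\chi_D(g^D-\tilde l).$$
We claim that $[G]_s\le L(1+1/T)$.

Write $\chi_0=1-\sum\chi_D$, $g^0=\tilde l$ and $\lambda=(T\delta_n)^{1/s}$. Leibniz's rule gives
$$D^kG=\sum_{j\in\{0\}\cup\{D\}}\chi_jD^kg^j+\mathcal R,$$
where every term of $\mathcal R$ contains a derivative of some $\chi_D$. By (6), $\mathcal R$ is bounded by $C\lambda^{s-k+1}/\Lambda$ and has Lipschitz constant at most $C\lambda^{s-k}/\Lambda$. Its $(s-k)$-Hölder constant is therefore at most $C\lambda/\Lambda$. The increment of the remaining sum is
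$$\sum_j\chi_j(x)\{D^kg^j(x)-D^kg^j(y)\}+\sum_D\{\chi_D(x)-\chi_D(y)\}D^k(g^D-\tilde l)(y).$$
The first part is at most $L|x-y|^{s-k}$, by convexity. The second is at most $C\lambda^{s-k}\min(1,|x-y|/\Lambda)$. Hence
$$[G]_s\le L+C(\lambda/\Lambda)^{s-k}\le L+CT^{-2},$$
which proves the claim.

With $\tau=2/T$ it follows that $G/(1+\tau)\in\Sigma$ and $\|G/(1+\tau)-l\|\le C/T\le T^{-1/3}$.

*Step 3: a bound for $\hat t$.* Fix $t>t_n(\alpha-T^{-1/3},T^{-1/3})$ and put $t'=(1+\tau)t\|\omega/\hat\omega\|$. Draw the $g^D$ independently from the least favourable priors for $R_D(t')$.

Apply Lemma 5.2 to the curve $G/(1+\tau)$, with $E=D^+$. For $v_u$ take the step function with values
$$\{nI(x_Q)\}^{1/2}\chi_D(x_Q)\,\overline{(g^D-\tilde l)}_Q/(1+\tau).$$
It satisfies (8) by (6) and the choice of $A$.

Since $nI/(1+\tau)^2\le n_1\hat I$, this Gaussian experiment has means $c_Q\{\mu_Q(g^D)-\mu_Q(\tilde l)\}$ with $0\le c_Q\le1$. It can be simulated from the experiment in step 2 of the procedure, by rescaling and adding noise. Its Bayes risk for $t'$-feasible sets is therefore at least $R_D(t')$.

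Let $\hat l$ satisfy (1) for this $t$. The members of $\mathcal N_D$ within $t'\hat\omega$ of $(1+\tau)\hat l$ on $D\cap J$ form a $t'$-feasible set. As $G=g^D$ on $D$, this set contains $g^D$ whenever $\hat l$ covers $G/(1+\tau)$. Lemma 5.2 yields
$$\prod_D\{1-R_D(t')\}\ge1-\alpha+T^{-1/3}-C/T.\tag{9}$$

This applies to each $\mathcal L_i$. It also applies to each of the $3^d$ families of tiles obtained by reducing tile indices modulo 3. Hence the sum of $R_D(t')$ over all single tiles is at most $-3^d\log(1-\alpha)$. A tile belongs to $\mathcal S_i$ for at most $2d$ values of $i$. So for some $i$ we have $\sum_{\mathcal S_i}R_D(t')\le C/T$, and (3) holds at $t'$. Consequently
$$\hat t\le(1+C/T)\,t_n(\alpha-T^{-1/3},T^{-1/3}).\tag{10}$$

*Step 4: the bootstrap probability.* Condition also on a design with the counts of Lemma 5.1(b). Fix $g\in\mathcal N$ and a core $D$, and let $m$ be the number of cells in $D^+$. This number is bounded by a fixed power of $T$.

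By Lemma 5.1(c), the bootstrap vector is within $e_n$ of $\mu(g)+\xi$ in each coordinate, and $|\xi|_\infty\le\log n$, except with probability $O(n^{-4})$. Given the seed, let $\mathcal B=\{v:g_D\notin\mathcal A_D(v)\}$. Failure at $D$ then requires a lattice point of $\mathcal B$ within $\varrho/2+2e_n$ of $\mu(g)+\xi$. The lattice has intensity $\varrho^{-m}$, so the expected number of such points is
$$\begin{aligned}
&\varrho^{-m}\int_{\mathcal B}\mathrm P\{|v-\mu(g)-\xi|_\infty\le\varrho/2+2e_n,\ |\xi|_\infty\le\log n\}\,dv\\
&\qquad\le(1+4e_n/\varrho)^m\,e^{2m\varrho\log n}\,\mathrm P\{\mu(g)+\xi\in\mathcal B\}.
\end{aligned}$$
The factor in front is $1+O(1/T)$.

The choice of $B'$ gives $|\mu(g)-\mu(g_D)|\le T^{-2}$. Bounding the Gaussian likelihood ratio, we may replace $\mu(g)$ by $\mu(g_D)$ at the cost of a factor $1+O(1/T)$ and a term $n^{-4}$. After averaging over the seed, failure at $D$ has probability at most
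$$(1+C/T)R_D(\hat t)+Cn^{-4}.$$

Failures at the large cores are independent, because they use disjoint cells. For the small cores we use the union bound. By (3) and (7),
$$\pi^*(g)\le\alpha-T^{-1/2}+C/T\le\alpha-\alpha/n\qquad\text{for all }g\in\mathcal N.$$

*Step 5: the width.* On the event of Lemma 5.1 for the main sample, $\mathcal C_0\subset\mathcal N$. By Step 4, every member of $\mathcal C$ passes the test. Lemma 5.1(b) and Step 1 give
$$|y(g)-y(l)|_\infty\le C(nh^d)^{1/2}\delta_nn^{-c_0}\le e_n\qquad\text{for all }g\in\mathcal C_0.$$
For each $D$ let $v_D$ be the lattice point nearest to $y(l)$. It is within $\varrho/2+e_n$ of every such $y(g)$. Hence $g_D\in\mathcal A_D(v_D)$ for all $g\in\mathcal C$.

This one set is $\hat t$-feasible. Any two members of $\mathcal C$ thus differ by at most $2\hat t\hat\omega+2\delta_n/T$ on $D\cap J$. The cores cover $J$, so (10) and $t_n\le C\delta_n$ prove (2) with $\eta=\gamma/3$.

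Finally let $[l]_s<L$. Add to $l$ smooth bumps of height $c\delta_n$, with independent random signs, on $\asymp h^{-d}$ disjoint cubes in $J$ of side $h$. For small $c$ the curves lie in $\Sigma$. The Gaussian error probabilities for the signs are at least $\bar\Phi(Cc\sqrt{\log n})$, and their sum diverges. Lemma 5.2 gives $t_n\ge c'\delta_n$. $\square$

**Proof of Theorem 3.1.** We first work with $dZ=g\,dx+\epsilon\,dW$ on $\mathbb R^d$, where $g$ is 1-Lipschitz, the half-width is 1, and $z=\|\phi\|_2/\epsilon\to\infty$.

*Step 1: an identity.* For $S=\{j_1<\dots<j_\nu\}\subset\{1,\dots,N\}$, $N\ge3$, put
$$\Psi(S)=\prod_{a<b}\sin\{\pi(j_b-j_a)/N\}.$$
By Vandermonde's formula, $\Psi$ is a constant multiple of the determinant with entries $\exp[2\pi\mathrm i\{a-(\nu+1)/2\}j_b/N]$. Shift each $j_b$ by $\pm1$ and sum. This multiplies the determinant by $\sum_a2\cos[2\pi\{a-(\nu+1)/2\}/N]$. Hence
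$$\sum_{S'}\Psi(S')=\frac{2\sin(\pi\nu/N)}{\sin(\pi/N)}\,\Psi(S),\tag{11}$$
where $S'$ runs over the sets obtained by moving one element to an empty cyclic neighbour. This is the free fermion ground state identity (cf. Lieb, Schultz and Mattis, 1961).

*Step 2: misses occur at corners.* Put $K=\phi/\int\phi$, and let $\hat g$ be the convolution of $dZ$ with $K+\epsilon^2\Gamma$. For $d\ge2$ take $\Gamma=0$. For $d=1$ take $\Gamma$ to be $\Gamma_0$ convolved with a narrow triangular density, so that $\int\Gamma=0$. For $\sigma=\pm1$ define
$$d_\sigma(x)=\int K(y)\big[|y|-\sigma\{g(x)-g(x+y)\}\big]dy\ge0.$$
It vanishes exactly when $g=g(x)-\sigma|\cdot-x|$ on the unit ball about $x$. We then call $x$ a *$\sigma$-corner*.

For $d=1$, corners are at least 1 apart. For $d\ge2$ they are at least 2 apart, since the gradients of two different cones cannot agree on an open set. We also have
$$\max\{d_\sigma(x),d_\sigma(x')\}\ge c|x-x'|\qquad\text{if }|x-x'|\le1/2.\tag{12}$$
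To see this, take $\sigma=1$, $g(x')\ge g(x)$ and $a=|x-x'|$. For a unit vector $e$, the function $r\mapsto r-g(x)+g(x+re)$ is nonnegative and nondecreasing. At $r=a$ it is at least $a/2$ whenever $|e-(x'-x)/a|\le1/2$. Integration gives (12).

Note that $1-\int K(y)|y|dy=\|\phi\|_2^2/\int\phi$, and that $\int\phi=1$ for $d=1$. Expanding $\|K+\epsilon^2\Gamma\|_2$, we find that $\sigma\{g(x)-\hat g(x)\}>1$ implies
$$\Xi_\sigma(x)>z+cz\,d_\sigma(x)+z^{-1}\Big\{\sigma\,\Gamma*g(x)-\int\phi\Gamma\Big\}-Cz^{-3}.\tag{13}$$
Here $\Xi_\sigma$ is a centred Gaussian process of unit variance, with $\mathrm E\{\Xi_\sigma(x)-\Xi_\sigma(x')\}^2\le C|x-x'|^2$.

On a ball of radius $z^{-3/2}$, for $z/2\le u\le2z$,
$$\mathrm P(\sup\Xi_\sigma>u)\le\{1+o(1)\}\bar\Phi(u).\tag{14}$$
Indeed, regress the process on its value at the centre. The supremum $Y$ of the absolute residual is independent of that value, and is sub-Gaussian on the scale $z^{-3/2}$. Now use $\bar\Phi(u-Y)\le e^{(u+1)Y}\bar\Phi(u)$.

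Fix $M$ and consider any sequence of curves as $\epsilon\to0$. After subtracting constants and passing to a subsequence, they converge locally uniformly to some $g$. Near each $\sigma$-corner of $g$ in $[0,M]^d$, choose a minimiser $x_\epsilon$ of $d_\sigma$ for the current curve. By (12), $d_\sigma(x)\ge c|x-x_\epsilon|$ nearby, and $x_\epsilon$ tends to the corner. Away from these corners, $d_\sigma$ is bounded below.

Outside the balls of radius $z^{-3/2}$ about the $x_\epsilon$, the threshold in (13) therefore exceeds $z+cz^{-1/2}$. Covering that region by $O(z^{3d/2})$ balls shows that it contributes $o\{\bar\Phi(z)\}$. By (13) and (14),
$$\limsup\frac{\mathrm P(\text{miss on }[0,M]^d)}{\bar\Phi(z)}\le\sum_{\text{corners }(x,\sigma)\text{ in }[0,M]^d}\exp\Big\{-\sigma\,\Gamma*g(x)+\int\phi\Gamma\Big\}.\tag{15}$$
For $d\ge2$ the right side counts 2-separated points. It is at most $M^d\{\Delta_d/V_d+o(1)\}$ as $M\to\infty$.

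*Step 3: the corner sum for $d=1$.* Draw $\vartheta$ uniformly from $[0,N)$. Call the points $\vartheta+j$, $j\in\mathbb Z$, *sites*, and group the indices $aN+1,\dots,aN+N$ into *rings*. Given $\vartheta$, draw independent spins $\zeta_j=\pm1$ with means $g'(\vartheta+j)$.

A $\sigma$-corner $x$ lies between sites $j$ and $j+1$, whose spins are $\sigma$ and $-\sigma$. Distinct corners have distinct $j$. If the two sites are in different rings, put $\lambda(x)=0$. Otherwise put
$$\lambda(x)=\tfrac12\sum_{i\ge1}a_i\zeta_{j+1+i}-\tfrac12\sum_{i\ge1}a_i\zeta_{j-i},$$
summing only over sites of that ring.

Let $S$ be the set of positive spins in the ring, and let $S'$ arise by exchanging spins $j$ and $j+1$. Write the indicator of $S$ as $(1+\zeta)/2$ in $\log\Psi$. The constant terms telescope to zero, and we obtain
$$\Psi(S')/\Psi(S)=e^{-\sigma\lambda(x)}.$$
Sites $i+1$ apart share a ring with probability $1-(i+1)/N$, independently of the fractional part of $\vartheta$. Hence $\mathrm E\lambda(x)=\Gamma_0*g(x)$, by (5). Jensen's inequality and (11) give
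$$\sum_{\text{corners}}e^{-\sigma\Gamma_0*g(x)}\le\mathrm E\sum_{\text{rings}}\Big\{1+\frac{2\sin(\pi|S|/N)}{\sin(\pi/N)}\Big\},$$
where the sum is over the $M/N+O(1)$ rings meeting $[-1,M+1]$.

Put $\bar m=\{g(M)-g(0)\}/M$. The spins in these rings have expected total $M\bar m+O(N)$. By concavity of the sine, the last display is at most
$$M\{(2/\pi)\cos(\pi\bar m/2)+O(1/N)\}+O(N^2).$$
Narrow smoothing changes $\Gamma_0*g$ arbitrarily little, uniformly in $g$. It also makes $\int\phi\Gamma$ arbitrarily small, because the atoms of $\Gamma_0$ lie in $|y|\ge1$.

Given $\iota>0$, we can thus choose $N$, $\Gamma$ and $M$ so that, for small $\epsilon$ and all $g$,
$$\mathrm P(\text{miss on }[0,M]^d)\le M^d(\kappa_g+\iota)\bar\Phi(z).\tag{16}$$
Here $\kappa_g=(2/\pi)\cos(\pi\bar m/2)$ for $d=1$ and $\kappa_g=\Delta_d/V_d$ for $d\ge2$. Uniformity in $g$ holds because (15) applies to every sequence of curves.

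*Step 4: least favourable priors.* For $d=1$ and $|S|=\nu$, let $g_S$ start at zero, with slope $1$ on $(j-1,j)$ for $j\in S$ and slope $-1$ on the other unit intervals of $[0,N]$. These paths have common endpoints, and any two are at least 2 apart in sup-norm. Give them prior weights $w_S\propto\Psi(S)^2$, and let $p_S$ be their likelihoods. The Bayes error for identifying $S$ is $\int(\sum w_Sp_S-\max w_Sp_S)$.

Call $S,S'$ adjacent if they differ by one noncyclic move. Then $g_S-g_{S'}$ is a translate of $\pm2\phi$, and so
$$\int\min(w_Sp_S,w_{S'}p_{S'})=\{2+o(1)\}\sqrt{w_Sw_{S'}}\,\bar\Phi(z).$$
Different adjacent pairs have different midpoints $(g_S+g_{S'})/2$. Assign to each pair the event that its midpoint has the largest likelihood among all midpoints. These events are disjoint, and each fails under its own midpoint with probability $O(e^{-cz^2})$. The integrand above is at most $e^{-z^2/2}$ times the midpoint likelihood. Restricting it to this event therefore loses only $o\{\bar\Phi(z)\}$, and the contributions of the pairs may be added.

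The moves between $N$ and $1$ contribute at most 1 to $\sum_{S,S'}\sqrt{w_Sw_{S'}}$, by Cauchy–Schwarz. By (11), the Bayes error is at least
$$\Big\{\frac{2\sin(\pi\nu/N)}{\sin(\pi/N)}-1-o(1)\Big\}\bar\Phi(z).\tag{17}$$

For $d\ge2$, pack $M^d(\Delta_d/V_d-\iota)$ unit balls into $[0,M]^d$. Place $\pm\phi$ on each, with independent symmetric signs. The sum is 1-Lipschitz, and each sign has Bayes error $\bar\Phi(z)$.

*Step 5: return to quantile regression.* Let $t$ be a sequence for which the left side of (4) tends to $\beta_0\in(0,\infty)$. Then $t\asymp\delta_n$ and $z_n(t)^2\asymp\log n$. We show that the best coverage in (1) tends to $e^{-\beta_0}$.

Cut $J$ into cubes of side $\asymp h^{1/2}$. On each, freeze $I$ at its central value and put
$$b_\pm=(1\pm\log^{-2}n)\,t\omega/L.$$
Rescaling length by $b_\pm$ and height by $Lb_\pm$ gives the white noise problem above, with $z=z_n(t)+o(1/z)$. This changes $\bar\Phi(z)$ only by a factor $1+o(1)$.

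For the upper bound on coverage, fill these cubes with blocks of side $Nb_+$ if $d=1$, or $Mb_+$ if $d\ge2$. Use the priors of Step 4 independently on the blocks. For $d\ge2$, add the cones to the constant $l$.

For $d=1$, choose $\nu$ successively in each block so that the path ends within $Lb_+$ of $l$. On leftover pieces let it run parallel to $l$. Then $2\nu/N-1$ differs by $O(1/N)$ from the block average of $l'/L$. By concavity of the cosine, (17) is at least $N\bar\Phi(z)$ times the block average of $\kappa$, less $C\bar\Phi(z)$.

All these curves lie in $\Sigma$ and within $O(\delta_n)$ of $l$. A band of half-width $t\omega$ covers at most one alternative in each block, or in each ball if $d\ge2$. Apply Lemma 5.2, and then let $N$ or $M$ tend to infinity and $\iota$ to zero. The limiting coverage is at most $e^{-\beta_0}$.

For the lower bound on coverage, let $g$ be the true curve and choose $\check g\in\mathcal C_0$. By Lemma 5.1, the step function with values $\bar{\check g}_Q+\bar\psi_Q(\check g)/f_0(x_Q)$ on the cells equals
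$$\bar g_Q+\{nI(x_Q)\}^{-1/2}W(Q)/|Q|+O(\delta_n/T).$$
Smooth it with the kernel of Step 2 and bandwidth $b_-$. The kernel is Lipschitz and the cells have side $\asymp hT^{-A}$. Gaussian concentration then shows that the result differs from the white noise estimator with frozen $I$ by $o(\delta_n\log^{-2}n)$, uniformly on $J$, with probability tending to one. The slack in $b_-$ absorbs this error.

Cover $J$ by blocks of side $Mb_-$ and apply (16). For $d\ge2$ the miss probabilities sum to at most $\beta_0+C\iota+o(1)$.

For $d=1$, first sum over the blocks in each interval of a fixed partition of $J$. By concavity, their slopes may be replaced by the mean slope of $g$ on the interval. This converges to the mean slope of $l$, uniformly over $\|g-l\|\le n^{-\eta}$. Refining the partition and using Lebesgue's differentiation theorem gives the same bound.

Each white noise miss event has probability $o(1)$ and is independent of all but boundedly many others. The local lemma of Erdős and Lovász (1975) therefore bounds the probability of no miss from below by
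$$\prod[1-\{1+o(1)\}\mathrm P(\text{miss in the block})].$$
Letting $\iota\to0$ gives limiting coverage at least $e^{-\beta_0}$.

Multiplying $t_n^\circ$ by $1+a/\log n$, with $a\ne0$ fixed, multiplies the left side of (4) by a factor tending to $e^{-ca}$, $c>0$. This proves the local statements. For the global ones, use $\kappa_g\le2/\pi$ in (16) if $d=1$, and use the priors around a constant curve. $\square$

**Proof of Proposition 4.1.** At $(\beta,l)$ the residual signs are i.i.d. given the regressors. Coverage follows as in Theorem 2.1(i).

For the width, apply Lemma 5.1(a) within each category. Every screened pair satisfies $|b-\beta|+\|g-l\|\le C\delta_n$. By Lemma 5.1(b), again within categories, the terms in $g-l$ cancel from the contrasts:
$$H_u(b,g)-H_u(\beta,l)=-u^\top(b-\beta)\sum_Q|Q|f_0(x_Q)+O(\delta_nn^{-c_0}).$$
The screening thresholds for $H_u$ are $O\{(\log n/n)^{1/2}\}=O(\delta_nh^{d/2})$. Taking $c_0$ small, all screened pairs therefore satisfy $|b-\beta|=O(\delta_nn^{-c_0})$.

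By monotonicity of $\psi$, the pooled means for $(b,g)$ lie between those for $(\beta,g\pm C\delta_nn^{-c_0})$. The expansion in Lemma 5.1(b) thus remains valid, and so does Step 5 of the proof of Theorem 2.1. Steps 1–4 are unchanged. The term $u^\top(b-\beta)$ adds only $O(\delta_nn^{-c_0})$ to the width. $\square$
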